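# A Short Proof of Fudenberg and He's Player-Compatible Learning Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fudenberg and He (2021) show that, when learning about a fixed distribution of play, a player who is more compatible with a strategy uses it at least as often as a less compatible player uses its counterpart. The game must be isomorphically factorable. The two agents must both follow the Gittins index (with regular independent priors) or both follow weighted fictitious play, with the same discounting parameters and the same initial beliefs about third parties. We give a short, self-contained proof under the same assumptions. Both agents' indices maximize expected payoff over one shared set of beliefs, so compatibility need only be applied to a single correlated profile. The lowest value that an index has taken then orders the agents' play. This removes the mimicking stopping times and the inductive arguments of the original proof.

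## 1 Introduction

Since Fudenberg and Levine (1993), steady-state learning models have been used to ask which equilibria persist when agents must experiment to discover how others behave. Fudenberg and He (2021), henceforth FH, use such a model to justify restrictions on the relative sizes of different players' trembles. This paper gives a short proof of their main result.

Roughly, player $i$ is more compatible with $s_i^*$ than $j$ is with $s_j^*$ if any third-party play that makes $s_j^*$ a best response makes $s_i^*$ a strict one. FH's theorem says that $i$ then spends at least as large a share of her life on $s_i^*$ as $j$ spends on $s_j^*$. It applies to *isomorphically factorable* games, where each strategy is informative only about its own payoff and corresponding strategies, such as $s_i^*$ and $s_j^*$, reveal the same third-party moves. The agents are either both rational, with regular independent priors, or both use weighted fictitious play. They discount in the same way and start with the same beliefs about third parties.

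A proof must overcome two difficulties. The first is that the agents run different experiments, so their data soon differ. Section 3 handles this with one extremal choice. If $j$ ever got ahead of $i$ in using the distinguished strategy, we look at the sample size at which $i$'s index for that strategy was lowest. One decision by each agent then gives a contradiction.

The second difficulty is that $i$ and $j$ may observe each other's play, so their Gittins indices are suprema over different families of stopping times. Section 4 replaces both families with that of an observer who sees whatever either agent sees. The extra observations are independent noise for each agent, so neither index changes. Both indices become maxima of expected payoff over a *common menu* of beliefs, and two chains of inequalities compare them. Weighted fictitious play is the case where the menu has one element.

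Sections 2 to 4 contain the definitions and statements. The Appendix contains the whole proof, which uses no result from the literature on learning or bandits.

### 1.1 Related Work

#### 1.1.1 Compatibility and Learning

The only earlier proof of the theorem that we know is FH's. We compare with their manuscript of May 27, 2020, and use its numbering. That proof extends Fudenberg and He (2018), which treats sender types in signaling games, where the two agents already have the same stopping times.

We keep three ideas from these papers. The first is to run both agents against responses drawn in advance and compare them path by path. The second is to write the value of a stopping time as the payoff against a discounted distribution of observations, FH's "synthetic correlated profile." The third is to use $j$'s optimizer for the distinguished strategy and $i$'s optimizer for its rivals.

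The steps that connect these ideas are different here. FH define equivalence classes of observations, justify the coupling by induction on histories (their Lemma 5), and order play by a second induction (Proposition 5). For rational learners, they let each agent mimic the other's stopping time by simulating the missing observations. They track internal and external histories, compute that the resulting marginals agree (Lemma 7), and assemble two correlated profiles for each rival strategy (Proposition 9). Weighted fictitious play requires a separate comparison. With common menus there is nothing to mimic and there are no marginals to match. One profile handles all rivals, and one comparison handles both learning rules. Our observer rests on the familiar fact that independent randomization does not raise the value of a stopping problem, which FH's mimicking argument also needs.

Later work asks different questions. Clark, Fudenberg, and He (2022) study dominance and induction in learning models. Fudenberg and He (2026) compute limiting experimentation rates in signaling games as agents become patient and long-lived.

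#### 1.1.2 Index Policies in Bandit Problems

The two learning rules come from Gittins (1979) and Cheung and Friedman (1997). Drawing each arm's outcomes in advance is the standard reward-stack model (Lattimore and Szepesvári, 2020, Section 4.6), whose short justification we include. The running minimum of an index is central to the analyses of Gittins's theorem by Mandelbaum (1986) and Weber (1992). We borrow that idea to compare two agents with different payoffs.

## 2 Player Compatibility and Factorable Games

The definitions in this section are FH's, in lighter notation.

### 2.1 Player Compatibility

Fix a finite extensive-form game with information sets $\mathcal H$ and action sets $(A_h)_{h\in\mathcal H}$. Let $\mathcal H_k$ be the information sets of player $k$. As in FH, Nature counts as another opponent whose behavior must be learned. For $D\subseteq\mathcal H$ put $A_D=\prod_{h\in D}A_h$, a single point when $D$ is empty. Player $k$'s strategy set is $\mathbb S_k=A_{\mathcal H_k}$, and the set of strategy profiles is $\mathbb S=A_{\mathcal H}$.

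Write $\Delta^\circ(E)$ for the full-support distributions on a finite set $E$. Write $u_k(s_k,p)$ for $k$'s expected payoff from $s_k$ when the opponents' strategies are drawn from $p\in\Delta(\mathbb S)$. We fix two players $i\ne j$ and let $\mathcal H_{-ij}=\mathcal H\setminus(\mathcal H_i\cup\mathcal H_j)$. From now on $k$ ranges over $\{i,j\}$.

**Definition 1.** Write $s_i^*\succsim s_j^*$ if, for all $p,\tilde p\in\Delta^\circ(\mathbb S)$ with the same marginal on $A_{\mathcal H_{-ij}}$,

$$
u_j(s_j^*,p)\ge u_j(s_j,p)\ \text{ for all }s_j
\quad\Longrightarrow\quad
u_i(s_i^*,\tilde p)>u_i(s_i,\tilde p)\ \text{ for all }s_i\ne s_i^*.
$$

We will use only the case $\tilde p=p$.

### 2.2 Isomorphic Factoring

**Definition 2.** The game is *isomorphically factorable* for $i$ and $j$ if there are sets $F_k[s_k]\subseteq\mathcal H\setminus\mathcal H_k$ and a bijection $\varphi:\mathbb S_i\to\mathbb S_j$ such that:

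- (F1) $u_k(s_k,s_{-k})=u_k(s_k,s'_{-k})$ if and only if $s_{-k}$ and $s'_{-k}$ agree on $F_k[s_k]$;
- (F2) $F_k[s_k]\cap F_k[s_k']=\varnothing$ whenever $s_k\ne s_k'$;
- (F3) $F_i[s_i]\cap\mathcal H_{-ij}=F_j[\varphi(s_i)]\cap\mathcal H_{-ij}$ for every $s_i$.

In words, the payoff from a strategy depends on, and reveals, the play at a fixed collection of information sets. A player's different strategies have disjoint collections, and corresponding strategies of $i$ and $j$ involve the same third-party moves.

For the rest of the paper, the game is isomorphically factorable and $\varphi(s_i^*)=s_j^*$. We use $\varphi$ to identify both strategy sets with one set $\mathbb B$ of *arms*, and write $*$ for the arm that represents $s_i^*$ and $s_j^*$. By (F1), $u_k(b,\cdot)$ is well defined on $A_D$ and $\Delta(A_D)$ whenever $D\supseteq F_k[b]$. In particular, both players' payoffs from $b$ are determined by play on

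$$
D_b:=F_i[b]\cup F_j[b].
$$

**Example 1.** In FH's restaurant game, a critic $i$ and a diner $j$ each decide whether to visit a restaurant, which chooses its quality. Staying home pays zero, so that arm has $D_b=\varnothing$. A visitor's payoff reveals the quality and whether the other customer came. Thus $F_i[*]\neq F_j[*]$ for the arm "visit," and $D_*$ consists of the information sets of all three players. ◆

## 3 Index Policies and Lifetime Play

An agent in role $k$ plays the game repeatedly, surviving from one period to the next with probability $\gamma\in[0,1)$. Each period she chooses an arm $b$ and meets the opponents in a profile $s$ drawn independently from a fixed *social distribution* $\sigma\in\Delta(\mathbb S)$. (FH take $\sigma$ to be a product of mixed strategies, which we will not need.) She observes her payoff, or equivalently the restriction of $s$ to $F_k[b]$.

A *policy* $r_k$ maps histories of choices and observations to arms. Its *discounted lifetime play* of $b$ is

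$$
\phi_k(b;r_k,\sigma)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb P(r_k\text{ chooses }b\text{ in period }t),
$$

where the probability is conditional on survival and $0^0=1$. An *index policy* gives each arm a real number that depends only on the sequence of observations from that arm, and always chooses an arm with the largest number. Ties may be broken in any history-dependent way.

A *response table* is an array $\omega=(\omega_{b,n})_{b\in\mathbb B,\,n\ge1}$ of profiles in $\mathbb S$. An agent who plays against $\omega$ meets the opponents in $\omega_{b,n}$ on her $n$-th use of $b$. Given the table, let $I_k(b,n)$ be $k$'s index for $b$ after its first $n\ge0$ uses. This is defined whether or not she ever uses $b$ that often. Let $N_k(b,t)$ be the number of times she uses $b$ in periods $1,\dots,t$.

**Definition 3.** The indices are *ordered* if, for every table and all nonnegative integers $(n_b)_{b\in\mathbb B}$,

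$$
I_j(*,n_*)\ge I_j(b,n_b)\ \text{ for all }b
\quad\Longrightarrow\quad
I_i(*,n_*)>I_i(b,n_b)\ \text{ for all }b\ne *. \tag{1}
$$

This condition plays the role of FH's index compatibility. It compares the agents only at equal sample sizes, but that is enough to compare their play at every age.

**Proposition 1.** *If $r_i$ and $r_j$ are index policies with ordered indices, then $N_i(*,t)\ge N_j(*,t)$ for every table and every $t$. Consequently $\phi_i(*;r_i,\sigma)\ge\phi_j(*;r_j,\sigma)$ for every $\sigma$ and every common $\gamma\in[0,1)$.*

## 4 Common Menus and Player Compatibility

This section gives a condition under which player compatibility orders the indices, and then applies it to the two learning rules.

### 4.1 Common Menus

**Definition 4.** The indices have *common menus* if, for every table, arm $b$, and $n\ge0$, there is a nonempty compact set $M(b,n)\subseteq\Delta^\circ(A_{D_b})$ such that

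$$
I_k(b,n)=\max_{p\in M(b,n)}u_k(b,p)\qquad\text{for both }k=i\text{ and }k=j. \tag{2}
$$

In words, each agent evaluates an arm at the most favorable belief on a list. The agents may select different beliefs, but the list is the same.

**Proposition 2.** *If $s_i^*\succsim s_j^*$ and the indices have common menus, then they are ordered.*

### 4.2 Rational Learning

A rational agent believes that actions at the information sets $h\notin\mathcal H_k$ are drawn independently from fixed but unknown mixed actions $\alpha_h$. Her prior is *regular and independent* if it is a product of densities $g_k^h$ on $\Delta(A_h)$, each positive on $\Delta^\circ(A_h)$. By Bayes' rule and (F2), after $n$ uses of $b$ her posterior over $(\alpha_h)_{h\in F_k[b]}$ is the product of the densities

$$
\nu_k^h(\alpha_h)\ \propto\ g_k^h(\alpha_h)\prod_{\ell=1}^n\alpha_h\big(\omega_{b,\ell}(h)\big). \tag{3}
$$

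Her forecast of further observations from $b$ is therefore the following process $Y=(Y_t)_{t\ge1}$. Independently for each $h\in F_k[b]$, draw $\alpha_h$ from $\nu_k^h$, and then draw $Y_1(h),Y_2(h),\dots$ i.i.d. from $\alpha_h$.

Let $\delta\in[0,1)$ be her patience and put $\beta=\delta\gamma$. Her Gittins index is

$$
I_k(b,n)=\sup_{\tau}\frac{\mathbb E\sum_{t=1}^{\tau}\beta^{t-1}u_k(b,Y_t)}{\mathbb E\sum_{t=1}^{\tau}\beta^{t-1}}. \tag{4}
$$

The supremum is over stopping times of $Y$. These are maps $\tau$ from paths to $\{1,2,\dots,\infty\}$ such that the first $t$ terms of the path determine whether $\tau=t$. Since $\beta<1$, truncation shows that allowing $\tau=\infty$ does not affect the supremum. Following FH, $\mathrm{OPT}_k$ denotes any index policy based on (4).

### 4.3 Weighted Fictitious Play

Here the agent has initial counts $w_k^h(a)>0$ for $a\in A_h$ and a recency weight $\rho\in(0,1]$. After $n$ uses of $b$, her estimate of play at $h\in F_k[b]$ is the mixed action

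$$
\hat\alpha_k^h(a)\ \propto\ \rho^n w_k^h(a)+\sum_{\ell=1}^n\rho^{\,n-\ell}\,\mathbf 1\{\omega_{b,\ell}(h)=a\}. \tag{5}
$$

The index $I_k(b,n)$ is the expected payoff of $b$ against the product of these estimates, and $\mathrm{WFP}_k$ denotes any index policy based on it.

### 4.4 Player Compatibility Orders Lifetime Play under OPT and WFP

We can now state the main result.

**Theorem 1** (FH, Theorem 2). *Let the game be isomorphically factorable for $i$ and $j$ with $\varphi(s_i^*)=s_j^*$, let $s_i^*\succsim s_j^*$, and let both agents have survival chance $\gamma\in[0,1)$. Assume one of the following.*

*(a) The policies are $r_i=\mathrm{OPT}_i$ and $r_j=\mathrm{OPT}_j$, with a common $\delta$ and regular independent priors such that $g_i^h=g_j^h$ for every arm $b$ and every $h\in F_i[b]\cap\mathcal H_{-ij}$.*

*(b) The policies are $r_i=\mathrm{WFP}_i$ and $r_j=\mathrm{WFP}_j$, with a common $\rho$ and with $w_i^h=w_j^h$ for every arm $b$ and every $h\in F_i[b]\cap\mathcal H_{-ij}$.*

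*Then $\phi_i(s_i^*;r_i,\sigma)\ge\phi_j(s_j^*;r_j,\sigma)$ for every social distribution $\sigma$.*

By Propositions 1 and 2, the theorem follows from the next result.

**Proposition 3.** *Under either (a) or (b), the indices have common menus.*

In Example 1, the menu for rational learners comes from an observer who watches all three populations. The observer holds the customers' shared belief about restaurants, the critic's belief about diners, and the diner's belief about critics. Compared with the critic, the observer additionally sees what randomly drawn critics do. This neither affects nor predicts the critic's payoffs, so she gains nothing from access to the observer's stopping times. The same reasoning applies to the diner.

## 5 Concluding Discussion

The proof separates the roles of the assumptions. Compatibility and the disjointness of the sets $D_b$ compare the indices. Agreement about third parties lets the two agents' beliefs be merged into one. Independence of the priors ensures that the merger leaves each Gittins index unchanged. We make no claim about correlated priors or games that are not isomorphically factorable.

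Propositions 1 and 2 also apply to other rules with common menus. For instance, suppose each agent turns her observations at $h$ into a nonempty compact subset of $\Delta^\circ(A_h)$, with both using the same procedure at shared information sets. Suppose she scores an arm by its highest payoff against independent mixed actions from these subsets. The products of such mixed actions over $h\in D_b$ form a common menu, so these optimistic learners also satisfy the conclusion of Theorem 1 when $s_i^*\succsim s_j^*$.

# Appendix

## 6 Proofs of the Comparison Results

### 6.1 Proof of Proposition 1

Fix a table and suppose $N_i(*,t)<N_j(*,t)$. Each agent has made $t$ choices, so $N_j(b,t)<N_i(b,t)$ for some $b\ne *$. Choose $n\in\{0,\dots,N_i(*,t)\}$ to minimize $I_i(*,n)$.

Since $n<N_j(*,t)$, agent $j$ chooses $*$ for the $(n+1)$-th time by period $t$. Let $m\le N_j(b,t)$ be the number of times he has used $b$ at that moment. Applying (1) to his sample sizes just before this choice gives

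$$
I_i(*,n)>I_i(b,m).
$$

Since $m<N_i(b,t)$, agent $i$ chooses $b$ for the $(m+1)$-th time by period $t$. At that moment she has used $*$ some number $n'\le N_i(*,t)$ of times, so

$$
I_i(b,m)\ge I_i(*,n')\ge I_i(*,n).
$$

This contradiction proves the first claim.

Now draw the table entries independently from $\sigma$. Consider a history $(b_1,o_1,\dots,b_t,o_t)$ of arms and payoffs whose choices agree with $r_k$. It occurs exactly when $t$ distinct entries, whose positions are fixed by $b_1,\dots,b_t$, yield the payoffs $o_1,\dots,o_t$. Its probability is therefore $\prod_{\ell=1}^t\sigma\{s:u_k(b_\ell,s_{-k})=o_\ell\}$, just as under random matching. Hence

$$
\phi_k(*;r_k,\sigma)=(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\,N_k(*,t),
$$

because a use of $*$ in period $\ell$ receives total weight $(1-\gamma)\gamma^{\ell-1}$ on the right. The second claim follows from the first. ∎

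### 6.2 Proof of Proposition 2

If $h\in F_i[b]\cap F_j[c]$, then $h\in\mathcal H_{-ij}$, so $h\in F_i[c]$ by (F3) and $b=c$ by (F2). Together with (F2), this shows that the sets $D_b$ are pairwise disjoint.

Assume the left side of (1). Choose $p_*\in M(*,n_*)$ to attain $j$'s index, and for each $b\ne *$ choose $p_b\in M(b,n_b)$ to attain $i$'s index. Let $p\in\Delta^\circ(\mathbb S)$ be the product of these distributions with uniform play at all remaining information sets. For every $b\neq *$,

$$
u_j(*,p)=I_j(*,n_*)\ge I_j(b,n_b)\ge u_j(b,p).
$$

Definition 1 with $\tilde p=p$ now gives, for every $b\ne *$,

$$
I_i(*,n_*)\ge u_i(*,p)>u_i(b,p)=I_i(b,n_b).\qquad ∎
$$

## 7 Common Menus for OPT and WFP

This section proves Proposition 3. Fix a table, an arm $b$, and $n\ge0$. Every $h\in F_i[b]\cap F_j[b]$ lies in $\mathcal H_{-ij}$, so there the agents have the same initial conditions and the same $n$ observations. Their posteriors (3), or their estimates (5), therefore coincide at $h$. We may thus drop the player subscript and write $\nu^h$, or $\hat\alpha^h$, for every $h\in D_b$.

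### 7.1 Weighted Fictitious Play

Each $\hat\alpha^h$ has full support because $\rho$ and the initial counts are positive. The menu whose only element is $\bigotimes_{h\in D_b}\hat\alpha^h$ satisfies (2).

### 7.2 The Gittins Index

Define the observer's process $X$ as follows. Independently for each $h\in D_b$, draw $\alpha_h$ from $\nu^h$, and then draw $X_1(h),X_2(h),\dots$ i.i.d. from $\alpha_h$. For each stopping time $\tau$ of $X$, define $p_\tau\in\Delta(A_{D_b})$ by

$$
p_\tau(x)=\frac{\mathbb E\sum_{t=1}^{\tau}\beta^{t-1}\mathbf 1\{X_t=x\}}{\mathbb E\sum_{t=1}^{\tau}\beta^{t-1}}.
$$

Let $M(b,n)$ be the closure of the set of all $p_\tau$. Keeping only the first term of the numerator gives $p_\tau(x)\ge(1-\beta)\,\mathbb P(X_1=x)$. This bound does not depend on $\tau$, and it is positive because each $\nu^h$ is concentrated on $\Delta^\circ(A_h)$. So $M(b,n)$ is a nonempty compact subset of $\Delta^\circ(A_{D_b})$.

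Fix $k$ and write $X=(Y,Z)$, where $Y$ collects the coordinates in $F_k[b]$ and $Z$ the others. Then $Y$ is the process in (4), and $Z$ is independent of $Y$. By linearity, $u_k(b,p_\tau)$ is the ratio in (4) evaluated at $\tau$. Every stopping time of $Y$ is also one of $X$, so

$$
I_k(b,n)\le\max_{p\in M(b,n)}u_k(b,p).
$$

Conversely, let $\tau$ be any stopping time of $X$. For each fixed path $z$ of $Z$, the map $\tau(\cdot,z)$ is a stopping time of $Y$, so (4) gives

$$
\mathbb E\sum_{t=1}^{\tau(Y,z)}\beta^{t-1}\big(u_k(b,Y_t)-I_k(b,n)\big)\le0.
$$

The sum is bounded and $Z$ is independent of $Y$, so integrating over $z$ gives the same inequality for $\tau(Y,Z)$. That is, $u_k(b,p_\tau)\le I_k(b,n)$. This bound extends to the closure by continuity, which proves (2).

This completes the proof of Proposition 3, and hence of Theorem 1. ∎
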